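# Bayesian posterior approximation via convex particle optimization: the optimal cost of determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle optimization replaces random sampling by the deterministic placement of a few points. Its goal is a method that is efficient in high dimensions and has a finite sample guarantee. We determine when this is possible.

Consider well-conditioned log-concave posteriors on $\mathbb R^d$ whose log density has an $L$-Lipschitz Hessian, and let $\Lambda=L\sqrt d\ge1$. We prove that the optimal number of score evaluations with which a deterministic method reaches maximum mean discrepancy (MMD) $\varepsilon$ is
$$\exp\Big(\widetilde\Theta\big(\min\{d,\ \Lambda^2\varepsilon^{-4},\ \Lambda^3\varepsilon^{-3}\}\big)\Big),$$
where $\widetilde\Theta$ hides one logarithmic factor. For the posterior mean, the same formula holds for every $\Lambda>0$.

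The upper bound comes from a new particle method whose objective is strongly convex in the particle positions. At fixed accuracy, it runs in polynomial time for well-conditioned Bayesian logistic regression with arbitrary design. The lower bound also applies to certificates: a particle set can have exponentially small kernelized Stein discrepancy while missing the posterior mean by order $\sqrt d$ standard deviations.

## 1 Introduction

Bayesian prediction requires integrals against a posterior $p(x)\propto e^{-V(x)}$, such as
$$\int p(y\mid x)\,p(x)\,dx. \tag{1}$$
Usually we can evaluate $V$ and the score $-\nabla V$, but not the integral. Variational inference replaces $p$ by a parametric distribution and accepts the resulting bias. Monte Carlo methods use particles and are consistent, but their guarantees hold only with some probability.

A third approach is to optimize the particles. Stein variational gradient descent (SVGD) [1] and Stein points (SP) [2] are based on the kernelized Stein discrepancy (KSD). Futami, Cui, Sato and Sugiyama [3] sought a method that is efficient in high dimensions and also has a finite sample bound on the integration error. They proposed MMD-FW, which starts from the maximum a posteriori (MAP) point and minimizes MMD by the Frank–Wolfe (FW) algorithm.

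MMD involves expectations under $p$, which MMD-FW estimates from its own particles. The bounds of [3] take the accuracy of these estimates as a parameter. Later work obtained bounds in KSD with polynomial dependence on $d$ [4], but these do not give comparable bounds on the integration error. This leaves a basic question: how many score evaluations does a deterministic method need to guarantee a small MMD?

We answer it for a standard class of targets in the theory of sampling. There are three contributions.

1. We give a strongly convex formulation of particle optimization and an unconditional finite sample bound for it (Theorem 1 and Corollary 1).
2. We prove a lower bound for all deterministic methods. It matches the upper bound up to a logarithmic factor in the exponent (Theorems 2 and 3).
3. We show that the lower bound also limits every discrepancy computed from evaluations at the particles, including KSD (Corollary 2).

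## 2 Preliminary

### 2.1 Target distributions

Derivatives are measured in the Euclidean operator norm. Fix $\kappa\ge3$. Let $\mathcal V(\kappa,L)$ be the set of $V\in C^2(\mathbb R^d)$ such that
$$\nabla V(0)=0,\qquad I\preceq\nabla^2V\preceq\kappa I,\qquad \|\nabla^2V(x)-\nabla^2V(x')\|\le L|x-x'| .$$
Thus the MAP point is known and is placed at the origin. Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise, and $a\lesssim b$ means $a\le Cb$.

To interpret $L$, take a posterior $e^{-nf}$ from $n$ observations, where $f$ has curvature and third derivative of order one. Rescaling the parameter by $\sqrt n$ gives $L\asymp n^{-1/2}$. Then
$$\Lambda:=L\sqrt d$$
has the order of $\sqrt{d/n}$, so $\Lambda^2$ is the number of parameters per observation.

Typical distances under $p$ have order $\sqrt d$, so we use the variable $z=x/\sqrt d$. Its law is
$$\pi\propto e^{-dv}\propto e^{-du}\gamma,\qquad v(z)=\frac{V(\sqrt d z)}d,\qquad u=v-\frac{|z|^2}2,\qquad \gamma=\mathcal N(0,I/d).$$
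The function $v$ has the same Hessian bounds as $V$, and its Hessian is $\Lambda$-Lipschitz.

### 2.2 Maximum mean discrepancy

For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, let $\mu_\nu=\int k(z,\cdot)\,d\nu(z)$. Then [5]
$$\mathrm{MMD}(\nu,\pi)=\|\mu_\nu-\mu_\pi\|_{\mathcal H}=\sup_{\|G\|_{\mathcal H}\le1}|\mathbb E_\nu G-\mathbb E_\pi G|.$$
We consider two kernels.

- The **RBF kernel** is $k(z,z')=e^{-|z-z'|^2/2}$. Its bandwidth in the variable $x$ is $\sqrt d$, the order selected by the median trick used in [1, 3]. Functions in its unit ball have first, second and third derivatives bounded by $1$, $\sqrt3$ and $\sqrt{15}$.
- The **linear kernel** is $k(z,z')=z\cdot z'$. Its RKHS is finite dimensional, and MMD is the error of the posterior mean of $x$ divided by $\sqrt d$.

### 2.3 Deterministic particle methods

A deterministic method evaluates $(V,\nabla V)$ at adaptively chosen points and returns finitely many weighted particles. Examples are SVGD, SP and MMD-FW with any deterministic rule for initialization and search.

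Let $Q(\varepsilon)$ be the least number of evaluations with which some deterministic method guarantees $\mathrm{MMD}\le\varepsilon$ on all of $\mathcal V(\kappa,L)$. This definition restricts neither the number of particles nor the remaining computation.

## 3 Proposed methods

We first describe the method, then state its guarantee and the matching lower bound. All proofs are in the Appendix.

### 3.1 Convex particle optimization on a tree (Tree-FW)

Let $\Xi\subset\{\pm d^{-1/2}\}^d$ be a multiset whose uniformly chosen element $\xi$ has unbiased, four-wise independent coordinates. There are explicit choices with $|\Xi|=O(d^2)$ [6].

Fix a depth $M$ and put $\tau=1/M$. We use one particle for each word $(\xi_1,\dots,\xi_M)\in\Xi^M$. Write $\mathbb E$ for the average over all words, and $\mathbb E_j$ for the average over words that share the first $j$ letters. These are finite sums and involve no sampling.

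Each prefix of length $j<M$ carries a vector $\alpha_j=\alpha_j(\xi_1,\dots,\xi_j)\in\mathbb R^d$. The particle positions and the objective are
$$z=z^0+\tau\sum_{j=0}^{M-1}\alpha_j,\qquad z^0=\sqrt\tau\sum_{j=1}^M\xi_j,\qquad 
\mathcal J(\alpha)=\mathbb E\Big[u(z)+\frac\tau2\sum_{j=0}^{M-1}|\alpha_j|^2\Big]. \tag{2}$$

The objective is strongly convex and contains no expectation under $\pi$. It has no repulsive term. The particles stay spread out because $\alpha_j$ cannot depend on later letters, and so cannot cancel them.

After minimizing (2), we have a computable substitute for $\mu_\pi$. The FW step can then be solved exactly by enumeration.

**Algorithm 1 (Tree-FW).**

1. Set $z=z^0$ for every word.
2. Repeat $T$ times, for all particles simultaneously,
$$z\leftarrow z-\frac1\kappa\Big(z-z^0+\tau\sum_{j=0}^{M-1}\mathbb E_j\nabla u(z)\Big). \tag{3}$$
3. Let $\nu$ be the empirical distribution of these particles.
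4. For $i=0,\dots,N-1$, choose $z_{i+1}$ among them to minimize $\sum_{l\le i}k(z_l,z)-i\mu_\nu(z)$, where $k$ is the RBF kernel.
5. Return $\nu$ and its compression $\hat\nu=N^{-1}\sum_{i\le N}\delta_{z_i}$.

The algorithm uses $T|\Xi|^M$ score evaluations and no Hessian.

### 3.2 Theoretical guarantee

The error depends on how far the score is from being affine along typical directions. Let $\zeta\sim\gamma$, and define the seminorm
$$\lambda(w)=\max_{\eta\in\{\xi,\zeta\}}\ \sup_{z,\;A\ne0}\ \frac{\big(\mathbb E|\nabla w(z+A\eta)-\nabla w(z)-\nabla^2w(z)A\eta|^2\big)^{1/2}}{\|A\|^2},$$
where $A$ ranges over $d\times d$ matrices. Since $\mathbb E|\eta|^4\le3$, this is at most the Lipschitz constant of $\nabla^2w$. Also define the rate
$$\psi(M)=\min\big\{1,\ \Lambda^{1/2}M^{-1/4},\ \Lambda M^{-1/3}\big\}.$$

**Theorem 1 (Consistency).** *Assume $I\preceq\nabla^2V\preceq\kappa I$ and $|\nabla V(0)|\le\sqrt d$.*

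*(a) For every $G\in C^2$ with $|\nabla G|\le1$ and $\|\nabla^2G\|\le1$,*
$$|\mathbb E_\nu G-\mathbb E_\pi G|\le C\Big(\frac{\lambda(v)+\lambda(G)}{\sqrt M}+\frac1M\Big)^{1/2}+\kappa e^{-T/\kappa}.$$

*(b) If $V\in\mathcal V(\kappa,L)$ and $\Lambda\ge1$, then for both kernels*
$$\mathrm{MMD}(\nu,\pi)\le C\psi(M)+\kappa e^{-T/\kappa}.$$

*(c) For the RBF kernel, $\mathrm{MMD}(\hat\nu,\nu)\le\sqrt{2/N}$.*

For generalized linear models, $\lambda(v)$ can be bounded even when $\Lambda$ has order $\sqrt d$. Write $\sigma(t)=1/(1+e^{-t})$.

**Corollary 1 (Logistic regression).** *Let $V(x)=|x|^2/2-\sum_{i=1}^n\log\sigma(y_ib_i\cdot x)$, with arbitrary labels $y_i=\pm1$ and arbitrary covariates satisfying $\sum_ib_ib_i^\top\preceq BI$. For $0<\varepsilon<1$, a deterministic algorithm returns $O(\varepsilon^{-2})$ equally weighted particles with MMD at most $\varepsilon$ for the RBF kernel. It uses $\mathrm{poly}(n)\,(2d)^{C_B/\varepsilon^4}$ arithmetic operations.*

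*Moreover, take any test inputs $b'_1,\dots,b'_m$ with $|b'_j|^2\le B$ and $m^{-1}\sum_jb'_jb_j'^\top\preceq(B/d)I$. The predictive probabilities (1) computed from $\nu$ have average absolute error at most $\varepsilon$ over these inputs.*

The next theorem shows that a translation of the whole posterior can be hidden from any given set of evaluations.

**Theorem 2 (Lower bound).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $L>0$ and $1\le M\le10^{-4}d$. Let $X\subset\mathbb R^d$ satisfy $|X|+1\le e^M$. Then there are smooth $V_+,V_-\in\mathcal V(3,L)$, both equal to $V_0(x)=|x|^2$ on a neighborhood of $X$, and a number $s\in[c\,\psi(M),1/64]$ such that*
$$W_2\Big(\pi_\pm,\ \mathcal N\big(\pm se_1,\tfrac1{2d}I\big)\Big)\le\frac s{100}. \tag{4}$$
*For both kernels, $\mathrm{MMD}(\pi_+,\pi_-)\ge s/2$. Consequently, every deterministic method with at most $e^M-1$ evaluations has worst-case error at least $c\,\psi(M)/4$.*

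*If $M\le\Lambda^2$, then in addition $\|\nabla^jV_\pm\|\le C_jL^{j-2}$ for every $j\ge3$.*

Here $W_2$ is the Wasserstein distance and $e_1$ is the first coordinate vector. The rate $\psi$ appears in both theorems, and this gives our main result.

**Theorem 3 (Optimal cost).** *Let $d\ge d_0$, $0<\varepsilon\le c\min\{1,\Lambda\}$, and*
$$\Phi=\min\Big\{d,\ \frac{\Lambda^2}{\varepsilon^4},\ \frac{\Lambda^3}{\varepsilon^3}\Big\}.$$
*For the RBF kernel with $\Lambda\ge1$, and for the linear kernel with any $\Lambda>0$,*
$$c\,\Phi\ \le\ \log Q(\varepsilon)\ \le\ C\,\Phi\log(d/\varepsilon).$$

Theorem 2 applies to any set $X$, however it was found. It therefore also limits what a set of evaluations can certify.

**Corollary 2 (Certificates and prediction).** *For all large $d$, the following hold.*

*(a) There are $V\in\mathcal V(3,1)$ and a particle set whose KSD to $p$ is at most $e^{-cd}$, but whose mean is at distance at least $c\sqrt d$ from the mean of $p$. Here KSD uses the RBF base kernel with bandwidth $\sqrt d$.*

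*(b) Let $L\ge Cd^{-2/3}$. For every set of at most $e^{cd}$ points, two potentials in $\mathcal V(3,L)$ agree near all these points, while the predictive probability $\int\sigma(x_1)p(x)dx$ is at least $0.99$ for one and at most $0.01$ for the other.*

### 3.3 Discussion

**Dependence on the dimension.** At a fixed small accuracy, the cost is governed by $L^2d$. It is polynomial in $d$ when $L^2d=O(1)$, superpolynomial when $L^2d/\log d\to\infty$, and exponential when $L$ has order one. By the last statement of Theorem 2, these lower bounds persist if all higher derivatives have their natural statistical size $C_jn^{1-j/2}$.

Locating the posterior mean to within one standard deviation is harder. It corresponds to $\varepsilon\asymp d^{-1/2}$, for which $\Phi\asymp\min\{d,(Ld)^3\}$ when $L\ge C/d$. With $L=n^{-1/2}$, the cost on $\mathcal V(\kappa,L)$ passes from polynomial at $n\asymp d^2$ to exponential at $n\asymp d^{4/3}$.

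**The role of randomness.** Langevin Monte Carlo reaches $W_2$ error $\varepsilon$ in the variable $z$ after $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps [7]. Running $O(\varepsilon^{-2})$ independent chains gives expected MMD $O(\varepsilon)$, with a number of evaluations independent of $d$. Thus randomness can save an exponential factor.

It must also be used in quantity. A method with $r$ random bits and $Q$ evaluations can visit at most $2^rQ$ points when run on $V_0$. Theorem 2 then shows that expected error $\varepsilon$ requires $r+\log Q\gtrsim\Phi$. Our lower bound does not exclude guarantees in expectation for particle methods with a fully random initialization.

**Where the exponents come from.** The minimum of (2) approximates the normalized log partition function to within $\Lambda/\sqrt M$. Expectations are derivatives of this function. Recovering a derivative from approximate values gives the exponent $1/4$ under a second derivative bound, and $1/3$ under a third derivative bound. Theorem 2 shows that both losses are unavoidable.

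## 4 Related works

### 4.1 Relation to MMD-FW and kernel herding

For fixed accuracy parameters, the bounds of [3] decay like $N^{-1/2}$ in an infinite dimensional RKHS, and geometrically in a finite dimensional one. Theorem 3 shows that no deterministic method can achieve either bound on $\mathcal V(\kappa,1)$ with constants and cost per particle polynomial in $d$.

Step 4 of Algorithm 1 and Theorem 1(c) are standard kernel herding [8, 9]. The new part is the approximation of $\mu_\pi$ that herding requires.

### 4.2 Relation to SVGD and SP

Banerjee, Balasubramanian and Ghosal [4] proved KSD bounds of order $d/\sqrt N$ for SVGD. Li, Dwivedi and Mackey [10] obtained faster rates in $N$ by compressing a larger sample.

Gorham and Mackey [11] showed that KSD with a light-tailed kernel can fail to detect particles that escape to infinity, and that heavier-tailed kernels repair this. The obstruction in Theorem 2 cannot be repaired by changing the kernel. Every discrepancy computed from derivatives of $V$ at the particles has the same value for $V_0$, $V_+$ and $V_-$. Likewise, if $X$ is a stable equilibrium of SVGD for $V_0$, it is also one for $V_\pm$.

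### 4.3 Relation to numerical integration

Lower bounds based on the convex hull of the evaluation points go back to volume computation [12, 13]. The closest earlier work is by Hinrichs, Novak, Ullrich and Woźniakowski [14]. They use smoothed functions of the distance to this hull to prove the curse of dimensionality for integration against a known measure, and our construction starts from their idea.

For three or more derivatives, their necessary and sufficient conditions differ by powers of $d$. We use a smoothing that costs only $\sqrt{\log|X|}$ per additional derivative. Gaussian smoothing of a maximum, with error controlled by a Gaussian width, is familiar from online learning [15].

### 4.4 Relation to stochastic control

Objective (2) discretizes the Boué–Dupuis formula [16, 17], which also underlies samplers based on learned controls [18]. Replacing Gaussian increments by a tree with matching moments is the principle of cubature on Wiener space [19]. Our comparison argument combines Lindeberg replacement with the analysis of monotone schemes [20]. The additional step is to propagate dimension-free regularity through the nonlinear recursion, and to convert the error in its value into a sharp error for the particles.

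### Other related work

Katsevich and Katsevich [21] give deterministic Laplace expansions of every order for $d/n\to0$, under higher smoothness. The range $\Lambda\ge1$ lies beyond that threshold. Gamarnik and Smedira [22] integrate deterministically under a graphical structure with correlation decay. Lower bounds for randomized log-concave sampling [23, 24] concern total variation and are subpolynomial in $d$ at fixed $\kappa$. We know of no earlier matching bounds for deterministic approximation of the class $\mathcal V(\kappa,L)$.

## 5 Conclusions

We determined the cost of deterministic posterior approximation up to a logarithmic factor in the exponent. Whenever $\Phi<d$, a strongly convex particle objective attains this cost.

The results are theoretical. The tree is too large for practical use at high accuracy, and we report no experiments. Two questions remain open: whether the logarithmic gap can be closed, and whether the lower bound is sharp for the RBF kernel when $\Lambda\ll1$.

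## Appendix A: Standard inequalities

Let $\pi\propto e^{-dv}$ and $\pi'\propto e^{-dv'}$, where $\nabla^2v\succeq\beta I$ and $\beta>0$. The logarithmic Sobolev and Talagrand inequalities [25] give
$$\frac1d\mathrm{KL}(\pi'\|\pi)\le\frac{\mathbb E_{\pi'}|\nabla v-\nabla v'|^2}{2\beta},\qquad 
W_2(\pi',\pi)^2\le\frac{\mathbb E_{\pi'}|\nabla v-\nabla v'|^2}{\beta^2}. \tag{5}$$
If $\bar z$ is the mode of $\pi$, integration by parts and Gaussian concentration give
$$\mathbb E_\pi|z-\bar z|^2\le1/\beta,\qquad \pi\big(|z-\bar z|\ge\beta^{-1/2}+r\big)\le e^{-\beta dr^2/2}. \tag{6}$$

## Appendix B: Proof of Theorem 1

Let $F_M(w)$ be the minimum of (2) with $w$ in place of $u$, and let
$$F(w)=-d^{-1}\log\mathbb E_\gamma e^{-dw}.$$
Define three operators:
$$\mathsf Pw(z)=\mathbb Ew(z+\sqrt\tau\xi),\qquad 
\mathsf Hw(z)=\min_y\Big\{w(y)+\frac{|y-z|^2}{2\tau}\Big\},$$
$$\mathsf Sw(z)=-\frac1d\log\mathbb Ee^{-dw(z+\sqrt\tau\zeta)}.$$
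Given $w_0$, put $w_{j+1}=\mathsf H\mathsf Pw_j$. Dynamic programming on the tree gives $F_M(w_0)=w_M(0)$. Additivity of Gaussian increments gives $F(w_0)=\mathsf S^Mw_0(0)$.

### B.1 Regularity of the recursion

**Lemma 1.** *Suppose $w_0\in C^2$, $\nabla^2w_0\succeq-I/2$, $\|\nabla^2w_0\|\le K$ and $\lambda(w_0)\le\lambda_0$. For $0\le j\le M$, the function $w_j$ is $C^2$ and*
$$\nabla^2w_j\succeq-\frac I{2-j\tau},\qquad\|\nabla^2w_j\|\le2K,\qquad\lambda(w_j)\le8\lambda_0.$$

*Proof.* Put $q_j=(2-j\tau)/(2-(j+1)\tau)$, so that $\prod_{j<M}q_j=2$. We argue by induction, showing that step $j$ multiplies the Hessian norm by at most $q_j$ and the seminorm $\lambda$ by at most $q_j^3$.

The operator $\mathsf P$ averages translates, so it preserves all three bounds. Let $w=\mathsf Pw_j$. The map $\Psi(y)=y+\tau\nabla w(y)$ has symmetric derivative at least $q_j^{-1}I$. It is therefore a $C^1$ diffeomorphism whose inverse is $q_j$-Lipschitz.

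The minimizer defining $\mathsf Hw(z)$ is $y=\Psi^{-1}(z)$. With $H=\nabla^2w(y)$ and $R=(I+\tau H)^{-1}$, we have $\|R\|\le q_j$ and
$$\nabla\mathsf Hw(z)=\nabla w(y)=\frac{z-y}\tau,\qquad\nabla^2\mathsf Hw(z)=HR=\frac{I-R}\tau. \tag{7}$$
Since $h\mapsto h/(1+\tau h)$ is increasing, both Hessian bounds follow.

For a displacement $\Delta$, let
$$y'=\Psi^{-1}(z+\Delta),\qquad r=\nabla w(y+R\Delta)-\nabla w(y)-HR\Delta .$$
Then $\Psi(y+R\Delta)=z+\Delta+\tau r$, so $|y'-y-R\Delta|\le q_j\tau|r|$. By (7),
$$\big|\nabla\mathsf Hw(z+\Delta)-\nabla\mathsf Hw(z)-\nabla^2\mathsf Hw(z)\Delta\big|=\frac{|y'-y-R\Delta|}{\tau}\le q_j|r|.$$
Take $\Delta=A\eta$. The matrix $R$ does not depend on $\eta$, and $\|RA\|\le q_j\|A\|$. Hence $\lambda(\mathsf Hw)\le q_j^3\lambda(w)$. ∎

### B.2 The optimal value

**Lemma 2.** *Under the assumptions of Lemma 1,*
$$|F_M(w_0)-F(w_0)|\le\frac{4K^2}M+\frac{6\lambda_0}{\sqrt M}.$$

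*Proof.* Fix $j<M$ and write $w=w_j$. Let $\mathsf P_0w(z)=\mathbb Ew(z+\sqrt\tau\zeta)$.

For $\eta\in\{\xi,\zeta\}$, the second-order Taylor remainder of $w(z+\sqrt\tau\eta)$ is
$$\int_0^1\big[\nabla w(z+t\sqrt\tau\eta)-\nabla w(z)-t\sqrt\tau\,\nabla^2w(z)\eta\big]\cdot\sqrt\tau\eta\,dt.$$
By Cauchy–Schwarz and $\mathbb E|\eta|^2=1$, its expected absolute value is at most $\lambda(w)\tau^{3/2}/3$. Both $\xi$ and $\zeta$ have mean zero and covariance $I/d$. Since $\mathsf H$ does not increase uniform distances,
$$\|\mathsf H\mathsf Pw-\mathsf H\mathsf P_0w\|_\infty\le6\lambda_0\tau^{3/2}. \tag{8}$$

Next fix $z$. Let $\pi_z(y)\propto\exp(-d[w(y)+|y-z|^2/(2\tau)])$ and $\gamma_m=\mathcal N(m,\tau I/d)$. A direct calculation gives
$$d^{-1}\mathrm{KL}(\gamma_m\|\pi_z)=\mathsf P_0w(m)+\frac{|m-z|^2}{2\tau}-\mathsf Sw(z).$$
The minimum over $m$ equals $\mathsf H\mathsf P_0w(z)-\mathsf Sw(z)$.

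At the minimizer, $(m-z)/\tau=-\mathbb E_{\gamma_m}\nabla w$. The gradients of the potentials of $\pi_z$ and $\gamma_m$ therefore differ by $\nabla w-\mathbb E_{\gamma_m}\nabla w$, whose mean square under $\gamma_m$ is at most $4K^2\tau$. By Lemma 1, the potential of $\pi_z$ is $1/(2\tau)$-strongly convex. Thus (5) gives
$$0\le\mathsf H\mathsf P_0w-\mathsf Sw\le4K^2\tau^2. \tag{9}$$

The operator $\mathsf S$ is monotone and commutes with the addition of constants, so it does not increase uniform distances. Now apply (8) and (9) to each term of
$$w_M-\mathsf S^Mw_0=\sum_{j<M}\big(\mathsf S^{M-j-1}w_{j+1}-\mathsf S^{M-j-1}\mathsf Sw_j\big).$$
All these functions are finite by the lower Hessian bound in Lemma 1. ∎

### B.3 From values to expectations

In this subsection, assume only that $u\in C^2$ has a bounded Hessian with $\nabla^2u\succeq-I/4$. Let $|\nabla G|\le1$ and $\|\nabla^2G\|\le1$. Put
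$$w_0(z,t)=u(z)+tG(z),\qquad |t|\le1/4.$$
Let $K,\lambda_0<\infty$ be bounds as in Lemma 1, valid for all these $t$. Let $\Lambda'\in[0,\infty]$ be the Lipschitz constant of the joint Hessian of $w_0$ in $(z,t)$.

**Lemma 3.** *The function $\varphi_M(t)=F_M(u+tG)$ is concave and $C^2$. It satisfies $|\varphi_M''|\le4$, and $\varphi_M''$ is $C\Lambda'$-Lipschitz for an absolute constant $C$.*

*Proof.* It is a minimum of affine functions of $t$, and hence concave.

Run the recursion with $t$ as a parameter. Averaging preserves every bound below, so it suffices to consider $\mathsf H$. Let $w=\mathsf Pw_j$, let $y=y(z,t)$ be the minimizer, and write the joint Hessian of $w$ at $(y,t)$ as
$$\mathbf H=\begin{pmatrix}H&m\\m^\top&h\end{pmatrix}.$$
Let $\Pi$ be the projection onto the $z$ coordinates. By the implicit function theorem, the derivative of $(z,t)\mapsto(y,t)$ is
$$\mathbf R=(I+\tau\Pi\mathbf H)^{-1}=\begin{pmatrix}R&-\tau Rm\\0&1\end{pmatrix}.$$
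The joint gradient of $\mathsf Hw$ at $(z,t)$ equals that of $w$ at $(y,t)$. Its joint Hessian is therefore
$$\mathbf H\mathbf R=\begin{pmatrix}HR&Rm\\(Rm)^\top&h-\tau m^\top Rm\end{pmatrix}.$$

Initially $|m|\le1$ and $h=0$. Each step multiplies the bound on $|m|$ by at most $q_j$, so $|m|\le2$ and $|Rm|\le2$ throughout. Each step then increases the bound on $|h|$ by at most $4\tau$. This proves $|\varphi_M''|\le4$.

We also have $\|\mathbf R\|\le q_j+2\tau$. At any two points, the symmetry of $\mathbf H\mathbf R$ gives
$$\mathbf H_1\mathbf R_1-\mathbf H_2\mathbf R_2=\mathbf R_1^\top(\mathbf H_1-\mathbf H_2)\mathbf R_2 .$$
The map $(z,t)\mapsto(y,t)$ is $(q_j+2\tau)$-Lipschitz. Hence one step multiplies the Lipschitz constant of the joint Hessian by at most $(q_j+2\tau)^3$. The product of these factors is at most $(2e^2)^3$. ∎

**Lemma 4.** *Let $z^*$ be the particles at the minimizer of (2), and let $\pi\propto e^{-du}\gamma$. For $0<t\le1/4$,*
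$$|\mathbb EG(z^*)-\mathbb E_\pi G|\le\frac1t\Big(\frac{4K^2}M+\frac{6\lambda_0}{\sqrt M}\Big)+C\min\{t,\Lambda't^2\}. \tag{10}$$

*Proof.* Using the minimizer for $t=0$ as a competitor gives $\varphi_M(t)\le\varphi_M(0)+t\,\mathbb EG(z^*)$ for both signs of $t$. Hence $\varphi_M'(0)=\mathbb EG(z^*)$. The function $\varphi(t)=F(u+tG)$ is differentiable, with $\varphi'(0)=\mathbb E_\pi G$.

By Lemma 3 and Taylor's theorem,
$$\Big|\varphi_M'(0)-\frac{\varphi_M(t)-\varphi_M(-t)}{2t}\Big|\le C\min\{t,\Lambda't^2\},$$
uniformly in $M$. By Lemma 2, $\varphi_M\to\varphi$ as $M\to\infty$. Concavity then gives $\varphi_M'(0)\to\varphi'(0)$, so the same inequality holds for $\varphi$. Finally, Lemma 2 bounds the difference between the two difference quotients by the first term of (10). ∎

### B.4 Completion of the proof

**Optimization error.** Use the norm $\|\alpha\|^2=\tau\sum_j\mathbb E|\alpha_j|^2$. The map $\alpha\mapsto z$ is $1$-Lipschitz into $L^2$. Since $0\preceq\nabla^2u\preceq(\kappa-1)I$, the objective $\mathcal J$ is $1$-strongly convex and $\kappa$-smooth.

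Its gradient has components $\alpha_j+\mathbb E_j\nabla u(z)$. Thus (3) is gradient descent from $\alpha=0$ with step $1/\kappa$. The minimizer satisfies
$$\|\alpha^*\|\le\|\nabla\mathcal J(0)\|\le(\mathbb E|\nabla u(z^0)|^2)^{1/2}\le\kappa,$$
because $|\nabla u(0)|\le1$ and $\mathbb E|z^0|^2=1$. After $T$ steps, the particles are within $\kappa e^{-T/\kappa}$ of $z^*$ in $L^2$.

All our test functions are $1$-Lipschitz, so it remains to bound the error of $z^*$. That error is always at most $C$, since $\mathbb E|z^*|\le1+\kappa$ and $\mathbb E_\pi|z|\le2$ by (6).

**Part (a).** Let $\delta=(\lambda(v)+\lambda(G))/\sqrt M+1/M$. We may assume $\delta\le1$. Apply (10) with $K=\kappa$, $\lambda_0=\lambda(v)+\lambda(G)$ and $t=\sqrt\delta/4$.

**Part (b).** Let $4G$ lie in the unit ball of either RKHS. Then $\lambda_0,\Lambda'\lesssim\Lambda$, so (10) is at most a constant times
$$\frac{\Lambda}{t\sqrt M}+\min\{t,\Lambda t^2\}.$$
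The choice $t=M^{-1/6}/4$ gives $C\Lambda M^{-1/3}$. When $\Lambda\le\sqrt M$, the choice $t=\Lambda^{1/2}M^{-1/4}/4$ gives $C\Lambda^{1/2}M^{-1/4}$. Together with the constant bound, these give $C\psi(M)$.

**Part (c).** Let $r_i=\sum_{l\le i}(k(z_l,\cdot)-\mu_\nu)$. The function $z\mapsto\langle r_i,k(z,\cdot)-\mu_\nu\rangle$ has mean zero under $\nu$, so it is nonpositive at its minimizer $z_{i+1}$. Also $\|k(z,\cdot)-\mu_\nu\|^2\le2$. Hence $\|r_N\|^2\le2N$. ∎

## Appendix C: Proof of Corollary 1

Consider a function
$$w(z)=d^{-1}\sum_ic_i\ell_i(\sqrt d\,b_i\cdot z),$$
where $c_i\ge0$, $|\ell_i'''|\le1$, $|b_i|^2\le B$ and $\sum_ic_ib_ib_i^\top\preceq BI$. We claim that $\lambda(w)\le B^{3/2}$.

The remainder in the definition of $\lambda$ is $r=d^{-1/2}\sum_ic_ib_i\rho_i$, with $|\rho_i|\le(\sqrt d\,b_i\cdot A\eta)^2/2$. The matrix bound gives $|r|^2\le(B/d)\sum_ic_i\rho_i^2$.

For both choices of $\eta$, four-wise independence gives $\mathbb E(\sqrt d\,b_i\cdot A\eta)^4\le3\|A\|^4|b_i|^4$. Taking the trace in the matrix bound gives $\sum_ic_i|b_i|^4\le B^2d$. Therefore $\mathbb E|r|^2\le B^3\|A\|^4$, which proves the claim.

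For logistic regression, we may take $\kappa=3+B$, and $|\nabla V(0)|\le\sqrt{Bn}$. After $O_B(\log(2n))$ gradient steps we reach a point where $|\nabla V|\le\sqrt d$. Move the origin there. Quadratic terms do not contribute to $\lambda$, so the claim with $c_i=1$ gives $\lambda(v)\le B^{3/2}$.

Apply Theorem 1(a,c) with $M=\lceil C_B\varepsilon^{-4}\rceil$, $T=\lceil C_B\log(2/\varepsilon)\rceil$ and $N=\lceil 8\varepsilon^{-2}\rceil$. The work is polynomial in $n$, $d$, $T$, $N$ and $|\Xi|^M$.

For prediction, let $G=m^{-1}\sum_js_j\sigma(b_j'\cdot x)$, viewed as a function of $z$, where $s_j$ is the sign of the $j$-th predictive error. Then $|\nabla G|\le\sqrt B$ and $\|\nabla^2G\|\le B$. The claim with $c_j=d/m$ gives $\lambda(G)\le B^{3/2}$. Apply Theorem 1(a) to $G/(1+B)$. ∎

## Appendix D: Proof of Theorem 2

All constants in this section are absolute, except that $C_j$ depends on $j$.

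**Step 1: a smooth function that separates $X$ from typical points.** Let $\mathcal K$ be the convex hull of $0$ and the points of $X/\sqrt d$ in the closed unit ball. Define
$$h(z)=\max_{y\in\mathcal K}\Big(y\cdot z-\frac{|y|^2}2\Big)=\frac{|z|^2-\operatorname{dist}(z,\mathcal K)^2}2 .$$
This function is convex, and its gradient is the projection onto $\mathcal K$. Thus $|\nabla h|\le1$, and $0\preceq\nabla^2h\preceq I$ almost everywhere.

Let $Z\sim\mathcal N(0,I_d)$ and $\varrho=1/(32\sqrt{2M})$. Put
$$g(z)=\frac{|z|^2}2-\mathbb Eh(z+\varrho Z).$$
Jensen's inequality gives $g\le0$ on $\mathcal K$. The set $\mathcal K$ has at most $e^M$ vertices, all in the unit ball, so $\mathbb E\max_{y\in\mathcal K}y\cdot Z\le\sqrt{2M}$. It follows that
$$g(z)\ge\frac{|z|^2}2-\max_{y\in\mathcal K}y\cdot z-\frac1{32}. \tag{11}$$

On the unit ball, $|\nabla g|\le2$. For higher derivatives, place two derivatives on $h$ and the others on the Gaussian density. A derivative of order $i$ of that density along unit vectors has $L^1$ norm at most $C_i\varrho^{-i}$, independently of $d$. Therefore
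$$\|\nabla^jg\|\le C_jM^{(j-2)/2},\qquad j\ge2.$$

Fix smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ as follows.

- $\chi_1=1$ on $(-\infty,3/4]$ and $\chi_1=0$ on $[7/8,\infty)$.
- $\chi_2=0$ on $(-\infty,1/16]$ and $\chi_2=1$ on $[1/8,\infty)$.

Let $\theta(z)=\chi_1(|z|^2)\chi_2(g(z))$. It vanishes near $0$ and near every point of $X/\sqrt d$. The chain rule gives
$$|\nabla\theta|\le C,\qquad\|\nabla^j\theta\|\le C_jM^{(j-2)/2}\quad(j\ge2). \tag{12}$$

**Step 2: the potentials.** Fix a smooth compactly supported function $\phi$ with $\phi(t)=t$ on $[-1,1]$. For a small constant $c_*$, put
$$\delta=\min\{1,\Lambda/\sqrt M\},\qquad\omega=\min\{\delta^{-1/2},(\Lambda/\delta)^{1/3}\},\qquad a=c_*\delta.$$
If $M\le\Lambda^2$, then $\delta=\omega=1$. Otherwise $\Lambda/\delta=\sqrt M$. In both cases,
$$1\le\omega\le M^{1/6},\qquad\delta\omega=\psi(M).$$

Define
$$\rho(z)=a\,\theta(z)\,\phi(\omega z_1),\qquad v_\pm(z)=|z|^2\mp\rho(z),\qquad V_\pm(x)=d\,v_\pm(x/\sqrt d).$$
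By (12),
$$|\nabla\rho|\le Ca\omega,\qquad\|\nabla^2\rho\|\le Ca\omega^2\le Cc_*,\qquad\|\nabla^3\rho\|\le Ca(\sqrt M+\omega^3)\le2Cc_*\Lambda.$$
For small $c_*$, both $V_\pm$ belong to $\mathcal V(3,L)$, and both equal $V_0$ near $X$.

If $M\le\Lambda^2$, then (12) gives $\|\nabla^j\rho\|\le C_j\Lambda^{j-2}$. Rescaling gives $\|\nabla^jV_\pm\|\le C_jL^{j-2}$ for $j\ge3$.

**Step 3: the posteriors are nearly translates.** Put $s=a\omega/2=c_*\psi(M)/2$. Taking $c_*\le1/32$ ensures $s\le1/(64\omega)$. Let $\gamma_\pm=\mathcal N(\pm se_1,I/(2d))$, whose potential is $v'_\pm(z)=|z\mp se_1|^2$. Consider the open set
$$\Omega=\Big\{\tfrac38<|z|^2<\tfrac34,\quad\max_{y\in\mathcal K}y\cdot z<\tfrac1{32},\quad|z_1|<\tfrac1\omega\Big\}.$$
By (11), $\theta=1$ on $\Omega$. Hence $\nabla v_\pm=\nabla v'_\pm$ there. Everywhere else, $|\nabla v_\pm-\nabla v'_\pm|\le Cs$.

Under $\gamma_\pm$, the three conditions defining $\Omega$ fail with the following probabilities.

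- The first fails with probability $O(1/d)$, by Chebyshev's inequality.
- The second fails with probability at most $e^{M-d/4096}$, by a union bound over the vertices and $s\le1/64$.
- The third fails with probability $O(\omega^2/d)=O(d^{-2/3})$, by Chebyshev's inequality.

Thus $\gamma_\pm(\Omega^c)\to0$ as $d\to\infty$, uniformly in $X$, $M$ and $L$. By (5),
$$W_2(\gamma_\pm,\pi_\pm)\le Cs\,\gamma_\pm(\Omega^c)^{1/2},$$
which proves (4) for $d\ge d_0$.

**Step 4: separation in MMD.** For the linear kernel, the separation follows directly from (4).

For the RBF kernel, the function $G(z)=z_1e^{-|z|^2/2}$ has RKHS norm one and is $1$-Lipschitz. With $b=1+1/(2d)$,
$$\mathbb E_{\gamma_\pm}G=\pm s\,b^{-d/2-1}e^{-s^2/(2b)}.$$
For large $d$, this has absolute value at least $s/2$. Hence (4) gives $\mathbb E_{\pi_+}G-\mathbb E_{\pi_-}G\ge s/2$.

Finally, run a deterministic method on $V_0$, and let $X$ be the set of points that it evaluates. By induction on the evaluations, it receives the same answers on $V_+$ and $V_-$, and returns the same particles. By the triangle inequality, its error is at least $s/4$ on one of them. ∎

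## Appendix E: Proof of Theorem 3

**Lower bound.** Write the error bound of Theorem 2 as $c_1\psi(M)$. Take $M=c_2\Phi$, where $c_2\le10^{-4}$ is small enough that $c_1c_2^{-1/4}>1$. Then
$$\psi(M)\ge\min\{1,c_2^{-1/4}\varepsilon\}.$$
If $d_0$ is large and $\varepsilon/\min\{1,\Lambda\}$ is sufficiently small, then $M\ge2$ and $c_1\psi(M)>\varepsilon$. Therefore $Q(\varepsilon)>e^M-1\ge e^{M/2}$.

**Upper bound when $\Phi=d$.** Evaluate $\nabla v$ on an $r$-net of the ball of radius $1/r$, where $0<r<1$. Such a net needs at most $(3/r^2)^d$ points.

If two potentials in the class give the same answers, their gradients differ by at most $2\kappa r$ on this ball, and by at most $2\kappa|z|$ outside it. By (6), both posteriors have bounded fourth moments. Thus (5) bounds their $W_2$ distance by $Cr$. This also bounds their MMD for both kernels.

Choose any potential in the class that is consistent with the answers, and return particles within MMD $r$ of its posterior. Such particles exist, since $N$ independent draws have mean squared MMD at most $1/N$. Taking $r=c\varepsilon$ gives $\log Q(\varepsilon)\le Cd\log(1/\varepsilon)$.

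**Upper bound when $\Phi<d$ and $\Lambda\ge1$.** Apply Theorem 1(b) with $M=\lceil C\Phi\rceil$ and $T=\lceil\kappa\log(2\kappa/\varepsilon)\rceil$. The logarithm of the number of evaluations is
$$\log T+M\log|\Xi|\le C\Phi\log(d/\varepsilon).$$
For any fixed $c_3>0$, the same argument covers $c_3\le\Lambda<1$, because we may enlarge $\Lambda$ to one.

**Upper bound when $\Phi<d$ and $\Lambda<c_3$, for the linear kernel.** Here $\Phi=\Lambda^3/\varepsilon^3$. We reduce the error in Lemma 2 by first matching the reference Gaussian to the curvature at the MAP point. Normalize $v(0)=0$.

The $d$ vectors $\sqrt d\,\nabla v(e_i/\sqrt d)$ give, after symmetrization, a matrix $\hat H$ with $\|\hat H-\nabla^2v(0)\|\le\Lambda$. Change variables to $y=\hat H^{1/2}z$, which changes distances by bounded factors, and set
$$u(y)=v(\hat H^{-1/2}y)-|y|^2/2.$$
This function and its gradient vanish at $0$. Its Hessian is $O(\Lambda)$ at $0$ and is $O(\Lambda)$-Lipschitz.

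Let $\tilde u(y)=\chi(|y|^2)u(y)$, where $\chi$ is a fixed smooth cutoff equal to one on $[0,4]$ and zero on $[9,\infty)$. The Hessian of $\tilde u$ is globally $O(\Lambda)$ and $O(\Lambda)$-Lipschitz. Choose $c_3$ so that $\|\nabla^2\tilde u\|\le1/4$.

Let $\tilde\pi\propto e^{-d\tilde u}\gamma$. We have $|\nabla u-\nabla\tilde u|\lesssim\Lambda|y|^2\mathbf 1_{|y|>2}$. Apply (6) to $\tilde\pi$ with $\beta=3/4$, and then apply (5). This shows that $\tilde\pi$ is within $C\Lambda e^{-cd}$ in $W_2$ of the posterior of $y$.

Now minimize (2) with $\tilde u$ in place of $u$. For a linear $G$ with $|\nabla G|\le1$, the quantities $K$, $\lambda_0$ and $\Lambda'$ in Lemma 4 are all $O(\Lambda)$. Taking $t=M^{-1/6}/4$ bounds the error of the mean by $C\Lambda M^{-1/3}$.

This objective is $3/4$-strongly convex and $5/4$-smooth, and its minimizer has norm $O(\Lambda)$. Hence $O(\log(2M))$ gradient steps make the optimization error $O(\Lambda/M)$. The total error is at most
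$$C\Lambda\big(M^{-1/3}+e^{-cd}\big).$$
Since $\Phi<d$, we have $\varepsilon>\Lambda d^{-1/3}$. So the total error is at most $\varepsilon$ for $M=\lceil C\Phi\rceil$ and large $d$. The logarithm of the number of evaluations is again $O(\Phi\log d)$. ∎

## Appendix F: Proof of Corollary 2

**(a)** Take $L=1$, $M=10^{-4}d$ and $N=\lfloor e^M\rfloor-1$. Then $\psi(M)=1$.

For $N$ independent draws from $p_0=\mathcal N(0,I/2)$, Stein's identity makes the off-diagonal terms of $\mathrm{KSD}^2$ vanish in expectation. Thus
$$\mathbb E\,\mathrm{KSD}^2=\frac{\mathbb E|\nabla V_0|^2+1}N=\frac{2d+1}N .$$
Choose a realization $X$ whose squared KSD is at most this value, and apply Theorem 2.

KSD depends on the target only through the scores at $X$, so it has the same value for $V_0$, $V_+$ and $V_-$. By (4), the means of $p_+$ and $p_-$ are at distance at least $c\sqrt d$. The mean of $X$ is therefore at distance at least $c\sqrt d/2$ from one of them.

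**(b)** Take $M=10^{-4}d$. If $L\ge C_0d^{-2/3}$ with $C_0\ge1$, then
$$s\sqrt d\gtrsim\min\{d^{1/6},C_0\}.$$
By (4) and Chebyshev's inequality, $\pm x_1\ge s\sqrt d/4$ holds with probability at least $0.995$ under $p_\pm$, once $C_0$ and $d$ are large. Increasing them further gives $\sigma(s\sqrt d/4)\ge0.995$. Since $0.995^2>0.99$ and $\sigma(-t)=1-\sigma(t)$, the claim follows. ∎
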